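\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\Cu}{C^s_u([0,1]^d)}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{Deep Network Approximation for Smooth Functions\\ Outside a Set of Small Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the best error of ReLU networks for the unit ball of $C^s([0,1]^d)$ depends on the measure $\delta$ of a set on which the network is allowed to fail. Let $2\le s\le d$ and $q=\min\{\ln(1/\delta),d\}$. For any width $N$ and depth $L$ above a constant multiple of $d$, we construct one network whose error is at most $C^s(1+q/s)^{s/2}(N^2L^2\ln N)^{-s/d}$ outside a set of measure $\delta$, for all $\delta$ simultaneously. Here $C$ is an absolute constant. We then prove a lower bound for every function class of given VC-dimension. It matches the prefactor for all $d$ and all small $\delta$ when $s=2$, and up to a factor $(\ln(ed/q))^{s/2-1}$ for each fixed $s\ge3$. Consequently, removing the exceptional set increases the necessary network size by a factor at most exponential in $d$ if and only if $\delta$ is exponentially small in $d$.
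\end{abstract}

\section{Introduction}

Deep networks are mostly applied to problems with many variables, so the way an error bound depends on the dimension matters as much as its rate. Lu, Shen, Yang, and Zhang \cite{LSYZ} proved that ReLU networks of width $\mathcal O(N\ln N)$ and depth $\mathcal O(L\ln L)$ approximate the unit ball of $C^s([0,1]^d)$ within $85(s+1)^d8^s(NL)^{-2s/d}$. They first build a network that is accurate outside a thin \emph{trifling region}. They then remove this region at the cost of a factor $3^d$ in the width, and propose this step as a general route from $L^p$ bounds to uniform bounds.

We ask what is gained if the exceptional region is kept, may have any shape, and has a prescribed measure $\delta$. For fixed $d$, only the constant changes. In high dimensions, it turns out that $\ln(1/\delta)$ takes the place of $d$ in the prefactor.

\subsection{Main result}

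Let $\Cu$ be the set of $f\in C^s([0,1]^d)$ whose partial derivatives of order at most $s$ are all bounded by $1$. Let $\NN(N,L)$ be the set of functions implemented by ReLU networks with at most $L$ hidden layers of at most $N$ neurons each. With $\mu$ the Lebesgue measure, put
\[
\|u\|_{(\delta)}=\inf\big\{t\ge0:\ \mu\{x\in[0,1]^d:|u(x)|>t\}\le\delta\big\}\qquad\text{for }\delta\in[0,1).
\]
This is the uniform norm outside the best set of measure $\delta$. Our bounds involve
\begin{equation}\label{eq:q}
q=\min\{\ln(1/\delta),\,d\}\qquad\text{and}\qquad \ell=\min\{q,\,\ln(ed/q)\}.
\end{equation}

\begin{theorem}\label{thm:upper}
There are absolute constants $C_0$ and $C$ with the following property. For any integers $2\le s\le d$ and $N,L\ge C_0d$, and any $f\in\Cu$, there is $\phi\in\NN(N,L)$ such that
\begin{align}
\|f-\phi\|_{L^p([0,1]^d)}&\le C^s\min\{p,d/s\}^{s/2}\,(N^2L^2\ln N)^{-s/d}&&\text{for all }p\in[1,\infty],\label{eq:Lp}\\
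\|f-\phi\|_{(\delta)}&\le C^s(1+q/s)^{s/2}\,(N^2L^2\ln N)^{-s/d}&&\text{for all }\delta\in[0,1).\label{eq:tail}
\end{align}
\end{theorem}

The growth in $q$ is unavoidable, for networks and for any other method of the same capacity. The VC-dimension of a class of real functions means that of the sets $\{\phi\ge0\}$.

\begin{theorem}\label{thm:lower}
For each integer $s\ge2$ there is $c_s>0$ with the following property. Let $d\ge1$ and $0\le\delta\le10^{-5}$. Let $\mathscr F$ be a class of measurable functions on $[0,1]^d$ with VC-dimension at most $V$, where $V\ge1$. Then some $f\in\Cu$ satisfies
\[
\inf_{\phi\in\mathscr F}\|f-\phi\|_{(\delta)}\ge c_s\min\Big\{1,\ \frac{q^{s/2}}{\ell^{s/2-1}}\,V^{-s/d}\Big\}.
\]
\end{theorem}

For $N\ge d\ge2$, the VC-dimension of $\NN(N,L)$ is at most $CN^2L^2\ln(NL)$ \cite{BHLM}. Define
\[
\varepsilon_{s,d}(N,L;\delta)=\sup_{f\in\Cu}\ \inf_{\phi\in\NN(N,L)}\|f-\phi\|_{(\delta)}.
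\]
Under the hypotheses of both theorems,
\begin{equation}\label{eq:both}
c_s\min\Big\{1,\frac{q^{s/2}\,\ell^{1-s/2}}{(N^2L^2\ln(NL))^{s/d}}\Big\}\ \le\ \varepsilon_{s,d}(N,L;\delta)\ \le\ C_s\min\Big\{1,\frac{q^{s/2}}{(N^2L^2\ln N)^{s/d}}\Big\}.
\end{equation}
For $s=2$ the optimal prefactor is therefore of order $\min\{\ln(1/\delta),d\}$. In $L^p$ it is of order $\min\{p,d\}$, because $\|u\|_{L^p}\ge\delta^{1/p}\|u\|_{(\delta)}$ and we may take $\delta=e^{-12p}$.

Now let $\Sigma(\varepsilon,\delta)$ be the least value of $N^2L^2\ln(NL)$ over all $N\ge d$ and $L\ge1$ with $\varepsilon_{s,d}(N,L;\delta)\le\varepsilon$. For $\varepsilon$ below a constant depending on $s$, Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper} with $N=L$ give
\[
(c_sq\,\ell^{2/s-1})^{d/2}\varepsilon^{-d/s}\le\Sigma(\varepsilon,\delta)\le(C_sq)^{d/2}\varepsilon^{-d/s}.
\]
At $\delta=0$ we have $q=d$ and $\ell=1$. Dividing the bounds gives the cost of removing the exceptional set.

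\begin{corollary}\label{cor:cost}
For $2\le s\le d$, $0\le\delta\le10^{-5}$, and $0<\varepsilon<c_s$,
\[
\Big(c_s\frac dq\Big)^{d/2}\le\frac{\Sigma(\varepsilon,0)}{\Sigma(\varepsilon,\delta)}\le\Big(C_s\frac dq\,\ell^{1-2/s}\Big)^{d/2}.
\]
For fixed $s$, the ratio is $e^{\mathcal O(d)}$ if and only if $\delta\le e^{-\Omega(d)}$.
\end{corollary}

Thus the removal theorem of \cite{LSYZ}, with its cost $3^d$, has no analogue for general sets of measure $e^{-o(d)}$.

\subsection{Contributions and related work}

\begin{enumerate}[(i)]
\item \textbf{Lower bound.} The bumps used in \cite{LSYZ} have disjoint supports that fill an exponentially small part of the cube. They give no information once $\delta\ge e^{-o(d)}$. We use overlapping bumps with random centers and merge them by a soft maximum whose derivatives are bounded independently of $d$.
\item \textbf{Upper bound.} We replace Taylor polynomials by sums of \emph{clipped} polynomials. Each term of a telescoping sum of Bernstein operators is bounded, and is very close in $L^2$ to a polynomial of degree $\mathcal O(d)$. Clipping that polynomial, which takes two ReLU neurons, gives the right estimate in every $L^p$ at once.
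\end{enumerate}

For fixed $s$ and $d$, the rate was refined in \cite{YZ,SYZ,Siegel,Yang}, and Nagler \cite{Nagler} reached $(N^2L^2\ln N)^{-s/d}$. We do not improve this rate. Prefactors polynomial in $d$ were obtained by Jiao, Shen, Lin, and Huang \cite{JSLH} and in \cite{Nagler}; see Table~\ref{tab}.

The closest work on dimension dependence is Krieg's \cite{Krieg}, on uniform recovery from function values. He finds the prefactor $d^{s/2}$ for even $s$, with a gap of $\sqrt d$ for odd $s$. His radial bumps already yield the case $\delta=0$ of Theorem~\ref{thm:lower}, and the operator \eqref{eq:S} is a linear form of his recursion. Our subject is the dependence on $\delta>0$.

Several other ideas are borrowed. Random partitions with few points near their walls appear in \cite{KORW,MPX}. Random centers with bounded overlap come from list decoding \cite{Elias}. Lower bounds in integral norms through combinatorial dimensions go back to \cite{MR}. The multiscale encoding that avoids logarithmic losses follows \cite{Siegel,Yang}.

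\begin{table}[ht]
\centering\small
\caption{Prefactors for the unit ball of $C^s([0,1]^d)$, up to constants depending on $s$.}\label{tab}
\begin{tabular}{lllll}
\toprule
paper & method & exceptional measure & upper bound & lower bound\\
\midrule
\cite{LSYZ} & networks & $0$ & $(s+1)^d$ & not tracked\\
\cite{JSLH,Nagler} & networks & $0$ & polynomial in $d$ & not tracked\\
\cite{Krieg} & sampling & $0$ & $d^{\lceil s/2\rceil}$ & $d^{s/2}$\\
this paper & networks & any $\delta\le10^{-5}$ & $q^{s/2}$ & $q^{s/2}\ell^{1-s/2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Discussion}

\subsubsection*{What is sharp and what is not}
The prefactors in \eqref{eq:both} agree when $s=2$, when $q$ is bounded, and when $q$ is proportional to $d$. In particular, for every $s\ge2$, the best prefactor valid in all dimensions has order $(\ln(1/\delta))^{s/2}$. For $s\ge3$ and $1\ll q\ll d$ a gap $\ell^{s/2-1}$ remains, which we have not closed. The familiar gap between $\ln N$ and $\ln(NL)$ also remains. It contributes at most $2^s$ as long as $NL\le N^{2^d}$.

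\subsubsection*{Other data distributions}
Suppose a probability measure $P$ has density at most $e^b$. H\"older's inequality gives $\|u\|_{L^2(P)}\le e^{b/(2p)}\|u\|_{L^{2p}}$. With $p=1+b/s$, the network of Theorem~\ref{thm:upper} has prefactor $C^s(1+b/s)^{s/2}$ in $L^2(P)$, although it does not depend on $P$. The curse of dimensionality is still present in the exponent $s/d$.

\medskip
\textbf{Organization.} Section~\ref{sec:main} reduces Theorem~\ref{thm:upper} to two auxiliary theorems and proves Theorem~\ref{thm:lower}. The auxiliary theorems are proved in Sections~\ref{sec:approx} and~\ref{sec:net}, and two supporting propositions in Section~\ref{sec:props}. Section~\ref{sec:end} concludes.

\section{Approximation outside a small set}\label{sec:main}

\subsection{Notation}

\begin{itemize}
\item $C,c$ are positive absolute constants, and $C_s,c_s$ depend only on $s$. They may change from line to line. Constants with a numerical subscript are fixed.
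\item $[t]_a=\max\{-a,\min\{t,a\}\}$ is clipping at level $a$, and $\sigma(t)=\max\{t,0\}$.
\item The degree of a polynomial is its total degree.
\item A \emph{dyadic grid} cuts the $i$-th axis of $[0,1]^d$ into $K_i$ equal intervals, each $K_i$ being a power of two. The intervals are closed on the left, and the last one is closed. A \emph{piecewise polynomial} on the grid is a polynomial of degree at most $5d$ on each cell.
\item $\Omega(K,\tau)$ is the trifling region of \cite{LSYZ}: the set of $x\in[0,1]^d$ with some coordinate in $\bigcup_{k=1}^{K-1}(\frac kK-\tau,\frac kK)$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:upper}}

The first auxiliary theorem does not involve networks.

\begin{theorem}\label{thm:approx}
There is an absolute constant $C_1$ such that, for $2\le s\le d$, $f\in\Cu$, and $K=2^k$, there is a function
\begin{equation}\label{eq:F}
F=\sum_{j=0}^k\sum_{i=1}^m[g_{j,i}]_{a_{j,i}},\qquad m\le C_1^d,
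\end{equation}
with the following properties.
\begin{enumerate}[(i)]
\item Each $g_{j,i}$ is a piecewise polynomial on a dyadic grid with at most $C_1^d(K/2^j)^d$ cells, and $|g_{j,i}|\le C_1^d(2^j/K)^s$.
\item $|f-F|\le(Cd/s)^{s/2}K^{-s}$ everywhere, and $\|f-F\|_{L^p}\le(Cp)^{s/2}K^{-s}$ for $1\le p<\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:net}
There is an absolute constant $C_0$ such that the following holds. Let $2\le s\le d$, and let $F$ have the form \eqref{eq:F} with property \textup{(i)}. Suppose that $f$ is continuous, $|f-F|\le\varepsilon$ everywhere, $N,L\ge C_0d$, and $(C_0K)^d\le N^2L^2\ln N$. Then for every $\eta>0$ there is $\phi\in\NN(N,L)$ with $|\phi-f|\le\varepsilon+K^{-s}$ everywhere and $|\phi-F|\le K^{-s}$ outside a set of measure at most $\eta$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\Lambda=N^2L^2\ln N$. If $\Lambda<C_0^d$, then $\phi=0$ satisfies \eqref{eq:Lp}. Otherwise let $K$ be the largest power of two with $(C_0K)^d\le\Lambda$, so that $K^{-s}\le(2C_0)^s\Lambda^{-s/d}$. Apply the two theorems with $\varepsilon=(Cd/s)^{s/2}K^{-s}$.

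The uniform bound gives \eqref{eq:Lp} for $p\ge d/s$. For $p\le d/s$ and $\eta<1$,
\[
\|f-\phi\|_{L^p}\le\|f-F\|_{L^p}+K^{-s}+\eta^{s/d}(\varepsilon+K^{-s}).
\]
This gives \eqref{eq:Lp} for a small $\eta$ independent of $p$.

Finally, take $p=1+\ln(1/\delta)/s$. Markov's inequality shows that $|f-\phi|>e^s\|f-\phi\|_{L^p}$ on a set of measure at most $e^{-sp}\le\delta$. This proves \eqref{eq:tail}.
\end{proof}

\subsection{Optimality of Theorem~\ref{thm:upper}}

We need a form of shattering that tolerates errors.

\begin{lemma}\label{lem:vc}
Let $\mathscr F$ be as in Theorem~\ref{thm:lower}. Let $A_1,\dots,A_n\subseteq[0,1]^d$ be disjoint, with $\mu(A_i)\le v$ and $\sum_i\mu(A_i)\ge\beta$. Suppose that for every $\chi\in\{\pm1\}^n$ some $\phi_\chi\in\mathscr F$ satisfies
\[
\sum_i\mu\{x\in A_i:\chi_i\phi_\chi(x)\le0\}\le\beta/32.
\]
Then $\beta/v\le CV$.
\end{lemma}

\begin{proof}
We may assume $\beta\ge4v$. Merge the sets greedily into groups of measure in $[v,2v)$, leaving a remainder of measure less than $v$. There are $m\ge\beta/(4v)$ groups. Consider the $2^m$ patterns $\chi$ that are constant on each group and equal to $1$ on the remainder.

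Pick a uniform random point in each group. For each $\chi$, the expected number of points where $\phi_\chi$ does not have the prescribed sign is at most $\beta/(32v)\le m/8$. So for some choice of the points, at least half of the $\chi$ have at most $m/4$ errors. A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ elements. Hence $\mathscr F$ realizes at least $e^{m/8}/2$ patterns on these points. If $m\ge V$, Sauer's lemma bounds this number by $(em/V)^V$. Thus $m\le CV$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove the bound for an arbitrary real $q\in[1,d]$, with $\ell=\min\{q,\ln(ed/q)\}$ and any $\delta\le e^{-11q}$. The theorem follows by using $\min\{\frac1{11}\ln(1/\delta),d\}$ for $q$. Compared with \eqref{eq:q}, this lowers $q$ by a factor of at most $11$ and raises $\ell$ by a factor of at most $4$.

Set $R=d\ell/q$, so that $1\le\ell\le R\le d$. We distinguish two cases throughout:
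\[
\text{Case I: }\ \ell=q;\qquad\qquad\text{Case II: }\ \ell=\ln(ed/q)<q.
\]

\step{1}{Choose the shape of a bump.}
Let $\psi(t)=\sqrt{1+t^2}-1$, $w(x)=\sum_{i=1}^d\psi(x_i)$, and $W_t=\{x\in\R^d:w(x)\le t\}$. All derivatives of $\psi$ of positive order are bounded. Moreover, $0<\psi''\le1$, $(\psi')^2\le2\psi$, and $|t|\le\psi(t)+\sqrt{2\psi(t)}$. Hence
\begin{equation}\label{eq:l1}
\|\nabla w(x)\|_1\le\sqrt{2dt}\quad\text{and}\quad\|x\|_1\le t+\sqrt{2dt}\qquad\text{for }x\in W_t.
\end{equation}
An $\ell^1$-ball of radius $r$ has volume at most $(2er/d)^d$, so
\begin{equation}\label{eq:vol}
\mu(W_R)\le\big(17\sqrt{\ell/q}\,\big)^d.
\end{equation}
Convexity and $w(0)=0$ give $W_{t+u}\subseteq(1+u/t)W_t$. Therefore
\begin{equation}\label{eq:growth}
\mu(W_{t+u})\le e^{du/t}\mu(W_t),\qquad\text{and in particular}\qquad\mu(W_{R+3\ell})\le e^{3q}\mu(W_R).
\end{equation}

Fix a smooth $\zeta:\R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Let $G(t)=e^{-2t}$ in Case~I and $G(t)=e^{-2t}\zeta(t-\ell)$ in Case~II. The bump with center $z$ is
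\[
G_z(x)=G\big(w(x-z)-R-\ell\big).
\]
In both cases $G_z\ge e^{2\ell}$ on $z+W_R$. In Case~II, $G_z$ vanishes outside $z+W_{R+2\ell}$.

\step{2}{Choose the centers.}
Let $\lambda=e^{-q}/20$, and let $Z$ be a Poisson process on $\R^d$ of intensity $\rho=\lambda/\mu(W_{R+3\ell})$. In Case~I we keep all its points. In Case~II we set
\[
\kappa=\frac{\ell}{4\sqrt{dR}},\qquad M=\Big\lceil\frac dq\ln\frac{155d}q\Big\rceil\le7\Big(\frac dq\Big)^2\le e^{2\ell}.
\]
We then keep $z\in Z$ if every point of $\kappa\mathbb Z^d\cap(z+W_{R+3\ell})$ lies in fewer than $M$ of the sets $z'+W_{R+3\ell}$, $z'\in Z\setminus\{z\}$.

In Case~II, every $x$ lies in $z+W_{R+2\ell}$ for at most $M$ kept centers $z$. Indeed, let $x'$ be a point of $\kappa\mathbb Z^d$ nearest to $x$. For each such $z$, \eqref{eq:l1} gives
\[
w(x'-z)\le R+2\ell+\kappa\sqrt{6dR}+d\kappa^2/2\le R+3\ell.
\]
If there were $M+1$ such centers, none of them would have been kept.

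Also, a center added at any fixed $z$ is discarded with probability at most $1/20$. By \eqref{eq:l1}, the set $z+W_{R+3\ell}$ lies in an $\ell^1$-ball of radius $7\sqrt{dR}=28\kappa d^2/q$. Comparing volumes, it contains at most $(57d^2/q)^d/d!\le(155d/q)^d$ lattice points. The number of other centers covering a given lattice point is Poisson with mean $\lambda$. It is at least $M$ with probability at most $\lambda^M\le\frac1{20}(155d/q)^{-d}$.

\step{3}{Show that isolated bumps occupy enough volume.}
Let $\omega\ge1$ be a number fixed in Step~5. For a kept center $z$, define
\[
A_z=\Big\{x\in[0,\omega]^d\cap(z+W_R):\ \sum_{z'\in Z\setminus\{z\}}G_{z'}(x)\le1\Big\}.
\]
These sets are disjoint because $G_z>1$ on $z+W_R$. Only finitely many are nonempty.

Fix $x$. With probability at least $1-\lambda$, no point of $Z$ lies in $x+W_{R+3\ell}$. In Case~II the remaining points contribute nothing to $\sum_{z'}G_{z'}(x)$. In Case~I we have $R=d$, so by \eqref{eq:growth} their expected contribution is at most
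\[
\rho\int_0^\infty2e^{-2u}\mu(W_{R+3\ell+u})\,du\le\lambda\int_0^\infty2e^{-u}\,du=2\lambda.
\]
Markov's inequality in Case~I, and Step~2 in Case~II, now show the following. If a center is added at $z\in x+W_R$ with $x\in[0,\omega]^d$, then with probability at least $17/20$ it is kept and $x\in A_z$.

We use the Mecke formula $\mathbb E\sum_{z\in Z}h(z,Z\setminus\{z\})=\rho\int\mathbb E\,h(z,Z)\,dz$, valid for measurable $h\ge0$ \cite[Theorem~4.1]{LP}. Together with \eqref{eq:growth}, it yields
\[
\mathbb E\sum_z\mu(A_z)\ge\tfrac{17}{20}\,\omega^d\rho\,\mu(W_R)\ge\beta\omega^d,\qquad\text{where }\beta=e^{-4q}/25.
\]
The sum $\sum_ze^{-2w(z)}$ has finite expectation. So we may fix a realization in which it is finite and $\sum_z\mu(A_z)\ge\beta\omega^d$.

\step{4}{Merge the bumps.}
Given signs $\chi_z\in\{\pm1\}$ for the kept centers, let
\[
U_\pm=\sum_{z:\,\chi_z=\pm1}G_z,\qquad F_\chi=\ell\tanh\frac{\ln(1+U_+)}\ell-\ell\tanh\frac{\ln(1+U_-)}\ell.
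\]
Since $w$ is Lipschitz, the series and their derivatives converge locally uniformly.

The partial derivatives of $w$ of orders $1,\dots,s$ are bounded by $C_s$. The number of terms in the chain rule for a derivative of order at most $s$ does not depend on $d$. So for $|\alpha|\le s$ we have $|\partial^\alpha G_z|\le C_sG_z$ in Case~I, and
\[
|\partial^\alpha G_z|\le C_s\big(G_z+e^{-2\ell}\mathbf 1_{z+W_{R+2\ell}}\big)
\]
in Case~II. By the overlap bound $M\le e^{2\ell}$, both cases give $|\partial^\alpha U_\pm|\le C_s(1+U_\pm)$.

It follows that the partial derivatives of $\ln(1+U_\pm)$ of orders $1,\dots,s$ are bounded by $C_s$. As $\ell\ge1$, the same holds for $F_\chi$. Moreover $|F_\chi|\le\ell$, and on $A_z$,
\[
\chi_zF_\chi\ge\ell\tanh2-\ln2\ge\ell/4.
\]
Hence $f_\chi(x)=F_\chi(\omega x)/(C_s\max\{\ell,\omega^s\})$ belongs to $\Cu$ for a suitable $C_s$, and
\begin{equation}\label{eq:margin}
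\chi_zf_\chi\ge c_s\min\{1,\ell\omega^{-s}\}\qquad\text{on }\omega^{-1}A_z.
\end{equation}

\step{5}{Compare with the VC-dimension.}
The sets $\omega^{-1}A_z$ have total measure at least $\beta\ge(25e^4)^{-d}$. By \eqref{eq:vol}, each has measure at most $v=(17\sqrt{\ell/q}/\omega)^d$. Take
\[
\omega=\max\big\{1,\ CV^{1/d}\sqrt{\ell/q}\,\big\}
\]
with $C$ so large that the conclusion of Lemma~\ref{lem:vc} fails. Then there is $\chi$ such that every $\phi\in\mathscr F$ misses the prescribed signs on a set of measure greater than $\beta/32\ge e^{-11q}$. By \eqref{eq:margin},
\[
\|f_\chi-\phi\|_{(\delta)}\ge c_s\min\{1,\ell\omega^{-s}\}\ge c_s\min\{1,\ \ell\,(q/\ell)^{s/2}V^{-s/d}\}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}\label{sec:approx}

\subsection{Proof sketch}

Let $B_n$ be the Bernstein operator of degree $n$. On a cube of side $h$, its tensor power approximates a function of $C^2_u([0,1]^d)$ within $dh^2/n$. We would like to take $n\approx d$, but the result has too many coefficients.

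We therefore telescope over $n=1,2,4,\dots$. The term with index $n$ has size $dh^2/n$. By the next proposition, truncating it to degree $\mathcal O(d)$ and clipping leaves a noticeable error only on a set of relative measure $e^{-cd/n}$. Outside a set of measure $e^{-q}$, only the terms with $d/n\lesssim q$ are then lost, and they add up to $\mathcal O(qh^2)$.

\begin{proposition}\label{prop:bern}
Let $B=B_{n_1}\otimes\dots\otimes B_{n_m}$ on $[0,1]^m$, where $m\le d$ and $1\le n_i\le n$. Let $\Pi$ be the orthogonal projection of $L^2([0,1]^m)$ onto the polynomials of degree at most $d$. If $|v|\le1$ everywhere, then
\[
\|Bv-\Pi Bv\|_{L^2}\le e^{-d/(3n)}\qquad\text{and}\qquad|\Pi Bv|\le4^d.
\]
\end{proposition}

\subsection{Constructive proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Put $h=1/K$, $D=d/s\ge1$, and $r=\lfloor s/2\rfloor\ge s/3$. We will often use
\begin{equation}\label{eq:count}
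D^s\le e^d\qquad\text{and}\qquad\sum_{i\le r}\binom di\le(ed/r)^r\le C^sD^r.
\end{equation}
The index $n$ ranges over the powers of two with $n\le D$, the largest being $n_*$. Set $H_n=h\sqrt{D/n}\ge h$.

In Steps 1--4 we work on one cube $Q=I_1\times\dots\times I_d$ of the grid of side $h$. Norms on $Q$ refer to the normalized measure.

\step{1}{Define operators in one variable.}
On an interval $I$ with endpoints $a$ and $a+h$, we have $B_nu(t)=\mathbb E\,u(Y)$. Here $Y\in\overline I$ has mean $t$ and variance $2\vartheta(t)$, where
\[
\vartheta(t)=\frac{(t-a)(a+h-t)}{2n}\le\frac{H_n^2}{8D}.
\]
By Taylor's formula, $B_nu(t)-u(t)=\vartheta(t)\int u''\,d\nu_t$ for a probability measure $\nu_t$ on $\overline I$.

If $H_n>1$, set $R_n=0$. Otherwise choose $I'=[b,b+H_n]$ with $I\subseteq I'\subseteq[0,1]$, and set
\[
R_nu(t)=\vartheta(t)\,\frac{u(b)-2u(b+H_n/2)+u(b+H_n)}{(H_n/2)^2}=\vartheta(t)\int u''\,d\nu,
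\]
where $\nu$ is a probability measure on $I'$. This correction is needed for odd $s$. Define
\[
T_n=B_n-R_n\qquad\text{and}\qquad E_n=\Id-T_n.
\]
These operators map functions on $[0,1]$ to functions on $I$. They have three properties.
\begin{itemize}
\item In the uniform norm, $\|R_n\|\le2/D$ and $\|T_n\|\le1+2/D$.
\item $E_nu(t)$ is the integral of $u''$ against a signed measure of total variation at most $H_n^2/D$.
\item If $H_n\le1$, then $E_nu(t)=\vartheta(t)\int u''\,d(\nu-\nu_t)$. This is the integral of $u'''$ against a signed measure of total variation at most $H_n^3/D$.
\end{itemize}

Choose such operators in each variable. For $A\subseteq\{1,\dots,d\}$, write $T_A$, $E_A$, $B_A$, and $R_A$ for their products over the variables in $A$. Operators in different variables commute, and $\|T_A\|\le(1+2/D)^d\le e^{2s}$. If $|A|=r$ and every index is $n$ or $2n$, then
\begin{equation}\label{eq:EA}
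|E_Af|\le H_n^sD^{-r}.
\end{equation}
For even $s$, this follows from the second property in each variable of $A$. For odd $s$, use the third property in one of them. If it is not available there, then $H_n>1$ and the second property suffices.

\step{2}{Telescope.}
For any choice of an index in each variable, define
\begin{equation}\label{eq:S}
S=\sum_{|A|<r}E_AT_{A^c}.
\end{equation}
Write $S_n$ when all indices equal $n$. Fix a variable $i$. For $i\notin A$ and $|A|\le r-2$, the sum of the terms for $A$ and $A\cup\{i\}$ does not depend on the operator in variable $i$. Replacing that operator $T$ by $T'$ therefore changes $S$ by
\[
\sum_{i\notin A,\ |A|=r-1}(E-E')_{\{i\}}\,E_A\,T_{(A\cup\{i\})^c}.
\]

Change the variables one at a time. By \eqref{eq:count}, $(S_{2n}-S_n)f$ is a sum of at most $C^sD^r$ terms $\pm T_{A^c}E_Af$, each with $|A|=r$ and with indices in $\{n,2n\}$. We may also change the variables one at a time to $T'=\Id$, $E'=0$, which turns $S$ into the identity. With \eqref{eq:EA}, this gives
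\begin{equation}\label{eq:Sn}
|f-S_nf|\le(CH_n)^s\qquad\text{on }Q.
\end{equation}

\step{3}{Make each term a polynomial in the variables of $A$.}
For $|A|\le r$ we have $E_Af=\sum_{U\subseteq A}(-1)^{|A\setminus U|}T_{A\setminus U}f$. Let $M$ be a power of two, and cut each $I_i$, $i\in A$, into $M$ equal parts. In the term for $U$, replace $f$ on each resulting box by its Taylor polynomial of degree $s-1$ in the variables of $U$. The other variables are treated as parameters. Call the new sum $v_A^M$.

Each Taylor remainder is at most $(rh/M)^s/s!\le(2h/M)^s$, so
\begin{equation}\label{eq:v}
|v_A^M-E_Af|\le(Ch/M)^s.
\end{equation}
On each box, $v_A^M$ is a polynomial in the variables of $A$ of degree at most $s+r\max\{2,D\}\le2d$.

First take $M=1$ and all indices equal to $1$, and set $P_h=\sum_{|A|<r}T_{A^c}v_A^1$. This is a polynomial of degree at most $4d$ on $Q$. By \eqref{eq:count}, \eqref{eq:Sn}, and \eqref{eq:v},
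\begin{equation}\label{eq:P}
|f-P_h|\le(C\sqrt D\,h)^s.
\end{equation}

Now take $M\in[D,2D)$. In $S_{n_*}f=S_1f+\sum_{n<n_*}(S_{2n}-S_n)f$, replace every $E_Af$ by the corresponding $v_A^M$. The total change is at most $(1+\log_2D)C^sD^r(h/D)^s\le(Ch)^s$. Since $H_{n_*}\le\sqrt2h$, we obtain
\begin{equation}\label{eq:dec}
\Big|f-P_h-\sum_{|A|<r}T_{A^c}(v_A^M-v_A^1)-\sum_{n<n_*}\sum_{u\in\mathcal U_n}u\Big|\le(Ch)^s.
\end{equation}
The terms of the first sum have all indices equal to $1$. They have degree at most $4d$ on each box and are bounded by $(Ch)^s$. The family $\mathcal U_n$ has at most $C^sD^r$ members $u=\pm T_{A^c}v_A^M$, with $|A|=r$ and indices in $\{n,2n\}$. By \eqref{eq:EA} and \eqref{eq:v},
\[
|u|\le e^{2s}\sup|v_A^M|\le a_n,\qquad\text{where }a_n=(CH_n)^sD^{-r}.
\]

\step{4}{Truncate and clip.}
For $u\in\mathcal U_n$, expand
\[
u=\pm\sum_{U\subseteq A^c}(-1)^{|U|}B_{A^c\setminus U}R_Uv_A^M.
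\]
The function $R_Uv_A^M$ has degree at most $2d$ in the variables of $U$. It is bounded by $(2/D)^{|U|}\sup|v_A^M|$, and these bounds sum to at most $a_n$.

Apply the projection of Proposition~\ref{prop:bern} to each term, in the variables of $A^c\setminus U$. The sum of the results is a function $g_u$ of degree at most $d+2d+2d$ on each box, with
\[
|g_u|\le4^da_n\qquad\text{and}\qquad\|u-g_u\|_{L^2(Q)}\le a_ne^{-d/(6n)}.
\]
Because $|u|\le a_n$, we have $|u-[g_u]_{a_n}|\le\min\{2a_n,|u-g_u|\}$. So for $p\ge2$,
\[
\|u-[g_u]_{a_n}\|_{L^p(Q)}\le(2a_n)^{1-2/p}\|u-g_u\|_{L^2(Q)}^{2/p}\le2a_ne^{-d/(3np)}.
\]

Let $F$ be the approximant in \eqref{eq:dec} with each $u$ replaced by $[g_u]_{a_n}$. Pointwise,
\[
|f-F|\le(Ch)^s+\sum_n(CH_n)^s\le(C\sqrt D\,h)^s.
\]
For $2\le p<\infty$ put $z_n=D/(np)$, so that $H_n^2=h^2pz_n$. Then
\[
\|f-F\|_{L^p(Q)}\le(Ch)^s+(C\sqrt p\,h)^s\sum_n\big(z_n^{1/2}e^{-z_n/3}\big)^s\le(C\sqrt p\,h)^s.
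\]
The last inequality holds because the $z_n$ form a geometric sequence of ratio $1/2$, so that $\sum_nz_n^{1/2}e^{-z_n/3}\le C$. The case $p<2$ follows from $p=2$. Averaging over the cubes proves (ii).

\step{5}{Check the form of $F$.}
The terms and their clipping levels are indexed in the same way on all cubes. So each term of the first sum in \eqref{eq:dec}, and each $g_u$, defines a piecewise polynomial on a dyadic grid with at most $M^rK^d$ cells. By \eqref{eq:count}, we have $M^r\le C^d$, there are at most $C^d$ such terms, and each is bounded by $C^dK^{-s}$. We assign them to $j=0$.

Finally, write
\[
P_{1/K}=\sum_{j=0}^{k-1}\big(P_{2^j/K}-P_{2^{j+1}/K}\big)+P_1,
\]
and regard $P_1$ as the term with $j=k$. The $j$-th term is a piecewise polynomial on $(K/2^j)^d$ cells. By \eqref{eq:P} and \eqref{eq:count}, it is bounded by $C^d(2^j/K)^s$. Unclipped terms fit \eqref{eq:F} with a large clipping level, and we pad with zero terms. This proves (i).
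\end{proof}

\section{Proof of Theorem~\ref{thm:net}}\label{sec:net}

\subsection{Proof sketch}

On a dyadic grid, let $y(x)\in[0,1]^d$ be the position of $x$ in its cell, rescaled to the unit cube. An \emph{atom} is a function $\theta(x)y(x)^\alpha$, where $|\alpha|\le5d$ and $\theta$ is constantly $0$ or $1$ on each cell.

Binary expansion writes the $g_{j,i}$ in terms of atoms. The number of atoms is exponential in $d$. This only changes the admissible $K$ by a constant factor, and so changes the error by $C^s$.

\begin{proposition}\label{prop:atom}
Consider an atom on a dyadic grid with $n=K_1\cdots K_d$ cells. Let $K'$ be a multiple of every $K_i$, and let $0<\tau\le1/(3K')$. Let $b\ge2$ be a power of two, and let $J,N_1,L_1$ be positive integers with
\[
n\le b^J\qquad\text{and}\qquad500n\le N_1^2L_1^2\ln(N_1+2).
\]
Then a network of width $C(b+d+N_1)$ and depth $C(dJ+L_1)$ approximates the atom within $30d\,b^{-J}$ on $[0,1]^d\setminus\Omega(K',\tau)$.
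\end{proposition}

\subsection{Constructive proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Put $\Lambda=N^2L^2\ln N$. Let $K'$ be the largest number of intervals on an axis in any of the grids, and let $\tau\le1/(3K')$ be small. We will choose a small $c_0$ and then a large $C_0\ge2$. No constant $C$ below depends on these two.

\step{1}{Expand into atoms.}
There are at most $\binom{6d}d\le64^d$ monomials of degree at most $5d$. A polynomial of this degree that is bounded by $1$ on $[0,1]^d$ has coefficients at most $C^d$. Indeed, its coefficients in the shifted Chebyshev basis are at most $2^d$, and the absolute coefficients of each basis element sum to at most $6^{5d}$.

Round the coefficients of $g_{j,i}$, in the coordinates $y$, to integer multiples of
\[
\epsilon_j=\frac{2^{-j}K^{-s}}{8m\,64^d}.
\]
By property (i), the integers have at most $t_j\le Cd(j+1)$ bits. Write their positive and negative parts in binary. The rounded function is then a linear combination of at most $2t_j64^d$ atoms, with coefficients $\pm2^t\epsilon_j$, $0\le t<t_j$.

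Suppose each of these atoms is approximated within $2^{-t_j-1}$. Then $g_{j,i}$ is approximated within $2\cdot64^d\epsilon_j$. Since $2^{t_j}\le(2K)^{Cd}\le\Lambda^C$, the condition $b^J\ge\Lambda^C$ in Proposition~\ref{prop:atom} gives this accuracy, and also gives $n\le b^J$. Clipping is $1$-Lipschitz, so we obtain a function $\phi_0$ with
\[
|\phi_0-F|\le K^{-s}/2\qquad\text{on }[0,1]^d\setminus\Omega(K',\tau).
\]

\step{2}{Remove the trifling region.}
Let $\phi_i(x)$ be the median of $\phi_{i-1}(x-\tau e_i)$, $\phi_{i-1}(x)$, and $\phi_{i-1}(x+\tau e_i)$, and put $\phi=\phi_d$. Lemma~3.4 of \cite{LSYZ} states that a bound $|\phi_0-f|\le\varepsilon'$ outside $\Omega(K',\tau)$ implies $|\phi-f|\le\varepsilon'+d\,\omega_f(\tau)$ on all of $[0,1]^d$. Here $\omega_f$ is the modulus of continuity. So $|\phi-f|\le\varepsilon+K^{-s}$ for small $\tau$.

Suppose every coordinate of $x$ is more than $2\tau$ away from $\frac1{K'}\mathbb Z$. Then $\phi(x)=\phi_0(x')$ for some $x'\notin\Omega(K',\tau)$ that lies in the same cells as $x$, with $\|x-x'\|_\infty\le\tau$. The function $F$ is uniformly continuous on each cube of the grid of side $1/K'$. Hence $|\phi(x)-F(x)|\le K^{-s}$ for small $\tau$. The other points have measure at most $4dK'\tau$, which we make smaller than $\eta$.

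\step{3}{Determine the size of the network.}
The function $\phi$ is given by a formula tree of height $d+2$. Its inner nodes are clipped linear combinations, sums, and medians of three numbers. Such a median is a network of width $14$ and depth $2$ \cite[Lemma~3.1]{LSYZ}. The leaves are atom networks at shifted inputs, and at most $C_2^d(j+1)$ of them belong to level $j$.

The tree can be evaluated in two ways.
\begin{itemize}
\item \emph{In parallel.} The width is at most $C$ times the sum of the leaf widths. The depth is at most the largest leaf depth plus $Cd$.
\item \emph{Depth first}, carrying $x$ and at most two partial results for each ancestor. The width is at most the largest leaf width plus $Cd$. The depth is at most $C$ times the sum of the leaf depths.
\end{itemize}

Let $X=\max\{N,L\}$, so that $(C_0K)^d\le\Lambda\le X^5$. For large $C_0$, the number $X$ is large, $d\le\ln X$, and there are at most $C_2^d(k+1)^2\le X^{1/4}$ leaves. Give each leaf of level $j$ the weight $\gamma_j=c_0C_2^{-d}2^{-j}$. The weights sum to at most $4c_0$.

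\smallskip\noindent\textbf{Case 1:} $N\ge L$. Take
\[
N_1=\lceil\gamma_jN+\sqrt N\rceil,\qquad L_1=\lceil c_0L\rceil,\qquad b\in[\sqrt N,2\sqrt N),\qquad J=C.
\]
Parallel evaluation needs width $C(c_0N+N^{3/4})$ and depth $C(c_0L+d)$.

\smallskip\noindent\textbf{Case 2:} $N<L$. Take
\[
N_1=\lceil c_0N+\sqrt N\rceil,\qquad L_1=\lceil\gamma_jL\rceil,\qquad b=2,\qquad J=\lceil C\ln L\rceil.
\]
Depth-first evaluation needs width $C(c_0N+\sqrt N+d)$ and depth $C(c_0L+L^{1/4}\ln^2L)$.

\smallskip
In both cases the width is at most $N$ and the depth at most $L$, once $c_0$ is small and $C_0$ is large. The remaining hypothesis of Proposition~\ref{prop:atom} also holds for large $C_0$, because $d\ge2$:
\[
N_1^2L_1^2\ln(N_1+2)\ge\tfrac12c_0^2\gamma_j^2\Lambda\ge\tfrac12c_0^4C_2^{-2d}4^{-j}(C_0K)^d\ge500\,C_1^d(K/2^j)^d.\qedhere
\]
\end{proof}

\section{Proofs of the propositions}\label{sec:props}

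\subsection{Proof of Proposition~\ref{prop:bern} for Bernstein operators}

\begin{proof}
Regard $B_n$ as a map from functions on $\{0,\dots,n\}$, with the uniform probability measure, into $L^2([0,1])$. Then $B_nB_n^*$ is the Bernstein--Durrmeyer operator. Its spectrum is known \cite{Derriennic}, and we recall the computation.

The beta integral gives
\[
(B_n^*y^k)(j)=\frac{(j+1)\cdots(j+k)}{(n+2)\cdots(n+k+1)}.
\]
Also, $B_n$ maps $j(j-1)\cdots(j-k+1)$ to $n(n-1)\cdots(n-k+1)y^k$. Thus the self-adjoint operator $B_nB_n^*$ does not raise degrees, so the Legendre polynomials are its eigenfunctions. The eigenvalue in degree $k$ is
\[
\prod_{i=1}^k\frac{n+1-i}{n+1+i}\le\Big(\frac n{n+2}\Big)^k\le e^{-2k/(3n)}.
\]
Consequently $BB^*$ is diagonal in the product Legendre basis, with eigenvalues at most $e^{-2d/(3n)}$ in degrees above $d$. This gives $\|(\Id-\Pi)B\|^2\le e^{-2d/(3n)}$, and the first claim follows.

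There are at most $4^d$ orthonormal Legendre products of degree at most $d$. The square of each is bounded by $\prod_i(2k_i+1)\le3^d$. Since $\|Bv\|_{L^2}\le1$, the Cauchy--Schwarz inequality gives $|\Pi Bv|\le12^{d/2}\le4^d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:atom} for atoms}

We use two published results.
\begin{enumerate}[(a)]
\item \cite[Theorem~1.1, with $d=1$ and $p=\infty$]{SYZ}. Every $u\in C([0,1])$ is approximated uniformly within $131\,\omega_u\big((N_1^2L_1^2\log_3(N_1+2))^{-1}\big)$ by a network of width $81(N_1+2)$ and depth $11L_1+20$.
\item \cite[Lemma~4.2]{LSYZ}. A network of width $9b+1$ and depth $J$ approximates the product of two numbers in $[0,1]$ within $6b^{-J}$.
\end{enumerate}

\begin{proof}
We first locate the cell. Write $K_i=b_1\cdots b_J$ with powers of two $1\le b_l\le b$. On $[0,1]$, the digit $\min\{\lfloor b_lt\rfloor,b_l-1\}$ is computed by one layer of $2b$ neurons, except on arbitrarily short intervals to the left of its jumps. Start with $t=x_i$, and repeatedly replace $t$ by $b_lt$ minus its digit.

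Outside $\Omega(K',\tau)$, this produces exactly the index of the interval containing $x_i$ and the coordinate $y_i$. Treating the axes in turn takes width $C(b+d)$ and depth $CdJ$. An affine map then gives the number $\iota\in\{0,\dots,n-1\}$ of the cell.

Next, let $u$ be a continuous function with Lipschitz constant at most $n$ whose value at $\iota/n$ is the value of $\theta$ on cell $\iota$. The network in (a) has error at most $131\ln3/500<1/3$. Composing it with $t\mapsto\sigma(3t-1)-\sigma(3t-2)$ recovers $\theta(x)$ exactly.

Finally, compute $y^\alpha$ by at most $5d$ successive applications of (b), clipping to $[0,1]$ after each. The errors add, so the result $z\in[0,1]$ is within $30d\,b^{-J}$ of $y^\alpha$. The network outputs $\sigma(z+\theta-1)=\theta z$.
\end{proof}

\section{Conclusions}\label{sec:end}

Outside a set of measure $\delta$, the prefactor in deep network approximation of $C^s$ functions is governed by $q=\min\{\ln(1/\delta),d\}$. Its order is $q$ for $s=2$, and lies between $q^{s/2}\ell^{1-s/2}$ and $q^{s/2}$ for $s\ge3$. Unless $\delta$ is exponentially small, uniform approximation requires networks that are larger by a superexponential factor.

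The main open question is whether the factor $\ell^{s/2-1}$ is real. Its simplest instance is $s=3$, with $d\to\infty$ first. There we do not know whether the prefactor grows like $\ln(1/\delta)$, like $(\ln(1/\delta))^{3/2}$, or at a rate in between.

\end{document}
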